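# Near-Optimal Extragradient Methods for $n$-Player $(L_0,L_1)$-Lipschitz Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient guarantees of Greenberg and Loizou for constrained $(L_0,L_1)$-Lipschitz variational inequalities grow exponentially with the distance to a solution and linearly with the operator norm at that solution. We determine, up to logarithmic factors, the oracle complexity of monotone games in which each of $n$ players chooses from a ball of radius $D$ and has an $(L_0,L_1)$-Lipschitz gradient. With $\beta=L_1D$, an $\varepsilon$-equilibrium costs

$$\widetilde\Theta\Big(L_0D^2/\varepsilon+\min\big\{n^{3/5}\beta^{6/5},\ n^{1/3}\beta^{4/3},\ \beta^2\big\}\Big)$$

operator evaluations. The norm at the solution enters only through logarithms. The upper bound is deterministic, and the lower bound covers randomized algorithms. For $n=1$, this extends the recently found unconstrained exponent $6/5$ to active ball constraints. For many players the optimal exponent is $2$, and it is attained by the last iterate of an extragradient method in which each player uses only its own gradient.

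## 1 Introduction

Equilibria of differentiable games are described by variational inequalities (VIs). Player $i$ chooses $x_i$ in the ball $X_i=\{x_i\in\mathbb R^{d_i}:\|x_i\|\le D\}$ to minimize a loss that is convex in $x_i$. Let $F_i$ be the gradient of that loss in $x_i$, let $F=(F_1,\dots,F_n)$, and let $X=\prod_iX_i$. The problem is to

$$\text{find }x^*\in X\text{ with }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.\tag{1}$$

Our results apply to general operators with this block structure, whether or not the blocks are gradients. We call $x$ an *$\varepsilon$-equilibrium* if

$$\mathtt{Gap}_i(x):=\max_{y\in X_i}\langle F_i(x),x_i-y\rangle\le\varepsilon\quad\text{for every }i.$$

In a game, no player can then gain more than $\varepsilon$ by deviating.

**Problem Class.** Write $\|v\|_{\max}=\max_i\|v_i\|$. We make two assumptions throughout.

**Assumption 1.** $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in X$.

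**Assumption 2.** $F$ is *player-wise $(L_0,L_1)$-Lipschitz*: for every $i$ and all $x,y\in X$,

$$\|F_i(x)-F_i(y)\|\le\Big(L_0+L_1\max_{z\in[x,y]}\|F_i(z)\|\Big)\|x-y\|_{\max}.$$

For $n=1$, this is the $1$-symmetric condition of [4], the operator form of $(L_0,L_1)$-smoothness [5]. For $n>1$, it bounds the sensitivity of each player in terms of that player's own gradient.

**Existing Guarantees.** For unconstrained problems with one block and a solution at distance $R$, the extragradient method (EG) [7] pays an additive $(L_1R)^2$ for the lack of a global Lipschitz constant [3]. The exponent was lowered to $4/3$ in [6], and Rudomanov et al. [2] proved that $6/5$ is optimal. They also showed that on bounded sets, $L_0$, $L_1$ and the diameter do not suffice to bound the complexity.

Greenberg and Loizou [1] analyze EG and past extragradient under constraints. Their bounds contain the factor $(L_0+L_1\|F(x^*)\|)e^{L_1R}$. They leave open both the removal of the exponential and last-iterate convergence in the monotone case.

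These works treat all players as one vector. Under Assumption 2, that gives constants $(\sqrt nL_0,L_1)$ and a distance as large as $\sqrt nD$, so the resulting bounds are at least polynomial in $n$.

### 1.1 Main Contributions

Set $\beta=L_1D$. Increasing $L_1$ if necessary, we assume $\beta\ge1$. Define

$$\Gamma(n,\beta)=\begin{cases}n^{3/5}\beta^{6/5},&n\le\sqrt\beta,\\ n^{1/3}\beta^{4/3},&\sqrt\beta\le n\le\beta^2,\\ \beta^2,&n\ge\beta^2.\end{cases}$$

| Work | Blocks | Constraints | Operator evaluations | Lower bound |
|---|---|---|---|---|
| [1] | 1 | convex set | $(L_0+L_1\lVert F(x^*)\rVert)(1+L_1Re^{L_1R})R^2/\varepsilon$ | no |
| [2] | 1 | none | $L_0R^2/\varepsilon+(L_1R)^{6/5}$ | yes |
| This work | $n$ | balls | $L_0D^2/\varepsilon+\Gamma(n,\beta)$ | yes |

*Table 1. Logarithms are omitted. The first two rows use the restricted (Minty) gap, and the last uses $\max_i\mathtt{Gap}_i$.*

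**Stepsizes for individual players.** A normalized EG method with weight decay reaches an $\varepsilon$-equilibrium at its last iterate after $\widetilde O(L_0D^2/\varepsilon+\beta^2)$ evaluations (Theorem 1).

**The complexity for every number of players.** A warm start replaces $\beta^2$ by $\Gamma(n,\beta)$ (Theorem 2). One explicit family of operators shows that all three regimes are optimal (Theorem 3).

**General convex strategy sets.** If the assumptions hold on balls containing the strategy sets, the dependence on $\beta$ remains polynomial (Corollary 1).

## 2 On Player-Wise $(L_0,L_1)$-Lipschitz Games: Setting and Stepsizes

A basic example is $F_i(x)=\nabla f_i(x_i)+\sum_jB_{ij}x_j$. Suppose each $f_i$ is convex and $(\ell_0,L_1)$-smooth, $B+B^\top\succeq0$, and $\sum_j\|B_{ij}\|\le M$. Then both assumptions hold with $L_0=\ell_0+(1+\beta)M$. The quartic min-max operator of [1] has this form.

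Another example, with scalar players, is the gradient of $\sum_j\exp(\langle a_j,x\rangle+c_j)$ for nonnegative vectors $a_j$. Here $L_1=\max_j\|a_j\|_1$, and any $L_0>0$ works.

### 2.1 Stepsize Selection

For $\gamma\in(0,1)$ and $\sigma>0$, the normalized extragradient method is

$$\hat x_i=(1-\gamma)x_i-\frac{\gamma D\,F_i(x)}{\sqrt{\sigma^2+\|F_i(x)\|^2}},\qquad x_i^+=(1-\gamma)x_i-\frac{\gamma D\,F_i(\hat x)}{\sqrt{\sigma^2+\|F_i(\hat x)\|^2}}.\tag{NEG}$$

When $\sigma=L_0/L_1$, the stepsize of player $i$ is proportional, within a constant factor, to $1/(L_0+L_1\|F_i\|)$.

Unequal stepsizes call for weighted norms. The next lemma shows that monotonicity converts a player-wise Jacobian bound into a weighted Euclidean bound, at logarithmic cost.

**Lemma 1.** Let $\omega_i>0$ and $P=\sum_i\omega_i/\min_i\omega_i$. Suppose a matrix $J$ satisfies $\langle Jv,v\rangle\ge0$ and $\|(Jv)_i\|\le L\omega_i\|v\|_{\max}$ for all $v$ and $i$. Then

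$$\sum_i\frac{\|(Jv)_i\|^2}{\omega_i}\le\big(15L(4+\log P)\big)^2\sum_i\omega_i\|v_i\|^2.$$

### 2.2 Descent of the Gap

Our weights change at every iteration, so we track a gap function instead of a distance to the solution.

Call a compact convex set $C_i$ with nonempty interior *$\varrho$-curved* if, for every $g\ne0$, each minimizer $\mathsf B_i(g)$ of $\langle g,\cdot\rangle$ on $C_i$ satisfies

$$\langle g,y-\mathsf B_i(g)\rangle\ge\frac{\|g\|}{2\varrho}\|y-\mathsf B_i(g)\|^2\quad\text{for all }y\in C_i.\tag{2}$$

Such a set has diameter at most $2\varrho$. A ball of radius $\varrho$ is $\varrho$-curved.

For an operator $H$ on $C=\prod_iC_i$, define $\mathcal G(x)=\max_{y\in C}\langle H(x),x-y\rangle$ and the step

$$\hat x=(1-\gamma)x+\gamma\mathsf B(H(x)),\qquad x^+=(1-\gamma)x+\gamma\mathsf B(H(\hat x)).\tag{3}$$

NEG is the case in which each player receives one extra coordinate, $H_i=(F_i,\sigma)$, and $C_i$ is the ball of radius $D$.

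**Lemma 2.** There is an absolute constant $\nu>0$ with the following property. Let each $C_i$ be $\varrho$-curved, and let $H$ be monotone and player-wise $(\ell\sigma,\ell)$-Lipschitz on $C$. Suppose $\|H_i(x)\|\ge\sigma>0$ for all $i$, $0<\delta\le1/2$, and

$$0<\gamma\le\frac{\nu}{(1+\ell\varrho)\log(n/\delta)}.$$

Then $\|H_i(x^+)\|\le2\|H_i(x)\|$ for all $i$, and

$$\mathcal G(x^+)\le(1-\gamma)\mathcal G(x)+\delta\varrho\sum_i\|H_i(x)\|.$$

## 3 Convergence Analysis

Let $G$ be a known upper bound on $\|F(x^*)\|_{\max}$ for some solution $x^*$. For $0<\varepsilon\le L_0D^2$, put

$$\Lambda=\log\frac{2n\beta(L_0D^2+GD)}{\varepsilon}.$$

Constants in $O(\cdot)$ are absolute. In particular, no bound depends on the dimensions $d_i$.

### 3.1 Upper Bounds

**Theorem 1.** Use $\gamma=\nu'/(\Lambda\max\{\beta,L_0D/\sigma\})$, where $\nu'$ is a small absolute constant. Starting from the origin, run NEG:

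1. with $\sigma=L_0/L_1$ for $O(\Lambda^2\beta^2)$ iterations;
2. then with $\sigma=\varepsilon/(2D)$ for $O(\Lambda^2(\beta+L_0D^2/\varepsilon))$ iterations.

The last iterate is an $\varepsilon$-equilibrium.

The schedule is fixed in advance, so the players never exchange gradients or gradient norms. When $n<\beta^2$, a coordinated warm start improves the bound.

**Theorem 2.** A deterministic algorithm finds an $\varepsilon$-equilibrium with

$$O\Big(\Lambda^3\big(L_0D^2/\varepsilon+\Gamma(n,\beta)\big)\Big)$$

evaluations of $F$, all at points of $X$.

The solution may lie on the boundary. For $n=1$, the hypotheses are those of [1] with $\alpha=1$ and a ball constraint. In that case the theorem removes the exponential factor and reduces the dependence on $\|F(x^*)\|$ from linear to polylogarithmic.

Other strategy sets can be approximated by curved ones.

**Corollary 1.** Let $U_i\subseteq X_i$ be closed convex sets containing $0$, and let $G$ bound $\|F\|_{\max}$ at a solution of the VI on $U=\prod_iU_i$. Let $0<\eta\le1/\beta$, and define $\Lambda$ with $\varepsilon=\eta L_0D^2$. Then $O(\Lambda^2\beta^2/\eta)$ evaluations suffice to find $x\in U$ such that, for every $i$,

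$$\max_{y\in U_i}\langle F_i(x),x_i-y\rangle=O(\eta D^2)\,\big(L_0+L_1\|F_i(x)\|\big).$$

Moreover, $\frac1n\sum_i\|F_i(x)\|=O(\beta(L_0D+G))$.

### 3.2 Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for all $n\ge1$, $\beta\ge1$ and $0<\varepsilon\le L_0D^2/32$. Consider a randomized algorithm that queries $F$ on $X$ and, in every dimension, returns an $\varepsilon$-equilibrium with probability at least $1/2$. Its worst-case number of queries is at least

$$c\Big(\frac{L_0D^2}{\varepsilon}+\frac{\Gamma(n,\beta)}{\log(2\beta)}\Big).$$

This holds even if $F$ has a zero with $\|x^*\|_{\max}\le D/2$.

Thus Theorem 2 is optimal up to logarithmic factors for every $n$, and so is Theorem 1 for $n\ge\beta^2$.

## 4 Conclusion

On products of balls, generalized Lipschitz continuity adds $\Gamma(n,\beta)$ to the classical complexity, up to logarithms. This cost grows with the number of players until $n=\beta^2$ and then stops growing.

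Several questions remain. We have not optimized the logarithms, and we do not claim that Corollary 1 is tight. Our hard operators satisfy the assumptions on the feasible set, as in the model of [1]. Requiring Assumption 2 on the whole space might make many-player problems easier.

# Supplementary Material

## A Further Related Work

**Algorithms.** The gap $\mathcal G$ is the Lyapunov function for best-response dynamics in [8]. Frank–Wolfe methods for saddle problems and monotone VIs appear in [9, 10], and [11] relates such steps to weight decay. Replacing a feasible set by a curved approximation is an idea from [17].

Lemma 3 and the division of the warm start into two stages adapt arguments of [2]. Our second stage uses local subproblems in the spirit of ball oracles [16]. We take them in the geometry of a barrier in order to handle solutions on the boundary. Constrained stochastic problems with globally monotone operators are also treated in [6].

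**Relaxed Lipschitz Conditions.** Coordinate-wise and layer-wise conditions for minimization appear in [12, 13]. Lemma 1 is proved by a Landau–Kolmogorov argument for contraction semigroups; compare [14].

**Lower Bounds.** The term $L_0D^2/\varepsilon$ is classical, as is hiding a chain in random directions [18]. A weighted chain defined through an inverse map was used for one block in [2]. Our chain is a different, triangular recursion, which permits estimates for each player separately.

## B Technical Lemmas

From now on we rescale so that $D=L_0=1$ and $L_1=\beta$. Put $G_*=1+G$. Each of $n,\beta,G_*,1/\varepsilon$ is at most $e^\Lambda$.

Assumption 2 is equivalent to Lipschitz continuity on $X$ together with the bound $\|(J(x)v)_i\|\le(1+\beta\|F_i(x)\|)\|v\|_{\max}$ for the Jacobian at almost every $x$. Grönwall's inequality gives

$$\beta^{-1}+\|F_i(y)\|\le\big(\beta^{-1}+\|F_i(x)\|\big)e^{\beta\|x-y\|_{\max}}.\tag{4}$$

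We also use a mean value property. If $H$ is Lipschitz on a convex body, then $H(x)-H(y)=J(x-y)$ for some $J$ in the closed convex hull of its Jacobians at interior points. Rademacher's and Fubini's theorems give this for almost every segment, and compactness gives it for the rest.

### B.1 Proof of Lemma 1

Use the inner product $\langle u,v\rangle_\omega=\sum_i\omega_i\langle u_i,v_i\rangle$, and let $(Ev)_i=(Jv)_i/\omega_i$. Since $\langle Ev,v\rangle_\omega\ge0$, we have $\|e^{-tE}\|_\omega\le1$ for $t\ge0$. Since $\|Ev\|_{\max}\le L\|v\|_{\max}$, comparing the two norms gives $\|E^k\|_\omega\le\sqrt P\,L^k$ for all $k$.

Fix $\omega$-unit vectors $u,v$, and set

$$f(t)=\langle e^{-tE}v,u\rangle_\omega,\qquad k=1+\lceil\tfrac12\log P\rceil,\qquad\tau=\frac{k}{e^2L}.$$

On $[0,\tau]$, the Taylor polynomial $p$ of $f$ of degree $k$ at zero has error at most

$$\sqrt P\,\frac{(L\tau)^{k+1}}{(k+1)!}\le\sqrt P\,e^{-k-1}\le1.$$

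Hence $|p|\le2$ there. Markov's inequality for polynomials states that $|p'(0)|\le(2k^2/\tau)\max_{[0,\tau]}|p|$. Therefore

$$|\langle Ev,u\rangle_\omega|=|p'(0)|\le4e^2kL\le15L(4+\log P).\qquad\square$$

### B.2 Proof of Lemma 2

Write $h_i=\|H_i(x)\|$ and $S=\sum_ih_i$. Let $y,\hat y,y^+$ be the values of $\mathsf B\circ H$ at $x,\hat x,x^+$.

The set $x+\gamma(C-x)$ lies within $\|\cdot\|_{\max}$-distance $2\gamma\varrho$ of $x$. For small $\nu$, Grönwall's inequality and $h_i\ge\sigma$ give $\|H_i\|\in[h_i/2,2h_i]$ on this set. The mean value property then gives

$$\Delta:=H(x^+)-H(\hat x)=\gamma J(\hat y-y),$$

where $\langle Jv,v\rangle\ge0$ and $\|(Jv)_i\|\le3\ell h_i\|v\|_{\max}$.

We have $x^+-\hat y=(1-\gamma)(x-\hat y)$ and $x-x^+=\gamma(x-\hat y)$. Monotonicity, (2) and $\gamma\le1/2$ yield

$$\langle H(x^+),x^+-\hat y\rangle\le(1-\gamma)\langle H(x),x-\hat y\rangle\le(1-\gamma)\mathcal G(x)-\frac1{4\varrho}\sum_ih_i\|\hat y_i-y_i\|^2.$$

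Applying (2) to $H_i(\hat x)$ gives

$$\langle H_i(x^+),\hat y_i-y_i^+\rangle\le\|\Delta_i\|\|\hat y_i-y_i^+\|-\frac{h_i}{4\varrho}\|\hat y_i-y_i^+\|^2\le\frac{\varrho\|\Delta_i\|^2}{h_i}.$$

Adding these inequalities,

$$\mathcal G(x^+)\le(1-\gamma)\mathcal G(x)-\frac1{4\varrho}\sum_ih_i\|\hat y_i-y_i\|^2+\varrho\sum_i\frac{\|\Delta_i\|^2}{h_i}.\tag{5}$$

Set $\omega_i=\max\{h_i,\delta S/(2n)\}$, so that $P\le3n/\delta$. Because $\|\Delta_i\|\le6\gamma\ell\varrho h_i\le h_i$, the players with $h_i<\omega_i$ contribute at most $\delta\varrho S/2$ to the last term of (5). By Lemma 1 with $L=3\ell$ and small $\nu$, the other players contribute at most

$$\varrho\sum_i\frac{\|\Delta_i\|^2}{\omega_i}\le\frac1{4\varrho}\sum_i\omega_i\|\hat y_i-y_i\|^2\le\frac1{4\varrho}\sum_ih_i\|\hat y_i-y_i\|^2+\frac{\delta\varrho S}2.$$

Substituting into (5) proves the lemma. $\square$

### B.3 A Margin Bound and Linear Convergence

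In the next two lemmas, $x^*$ may be any point of $X$ with $\|F(x^*)\|_{\max}\le G$.

**Lemma 3.** For $x\in X$ and $0<t\le1$,

$$\langle F(x),x-(1-t)x^*\rangle\ge t\sum_i\|F_i(x)\|-2nG_*e^{2\beta t}.$$

*Proof.* Choose unit vectors $e_i$ with $\langle F_i(x),e_i\rangle=\|F_i(x)\|$, and let $y=(1-t)x^*+te\in X$. By (4), $\|F_i(y)\|\le G_*e^{2\beta t}$. Monotonicity gives $\langle F(x),x-y\rangle\ge\langle F(y),x-y\rangle\ge-2nG_*e^{2\beta t}$. $\square$

**Lemma 4.** Let $C_i$ be a $\varrho$-curved subset of the unit ball of $\mathbb R^{d_i+1}$ containing $0$ and $(x_i^*,0)$. Let $H_i=(F_i,\sigma)$ with $0<\sigma\le1$, and let $\ell=\max\{\beta,1/\sigma\}$. Suppose $\zeta>0$ and $\varrho,1/\sigma,1/\zeta\le e^{O(\Lambda)}$. Then

$$\sum_i\|H_i(x)\|\le\beta\,\mathcal G(x)+30\beta nG_*\quad\text{on }C.\tag{6}$$

If $\gamma$ is a sufficiently small constant multiple of $1/((1+\ell\varrho)\Lambda)$, the iterates of (3) satisfy

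$$\mathcal G(x^k)\le e^{-\gamma k/2}\mathcal G(x^0)+\zeta/2.$$

*Proof.* Test the gap at the point with blocks $((1-1/\beta)x_i^*,0)$. Lemma 3 gives

$$\mathcal G\ge\beta^{-1}\sum_i\|F_i\|-15nG_*-n\sigma.$$

Together with $\|H_i\|\le\|F_i\|+\sigma$, this proves (6).

Now apply Lemma 2 with $\delta=e^{-A\Lambda}$, for a sufficiently large constant $A$. By (6), its error term is at most $\gamma\mathcal G/2+\gamma\zeta/4$. Unrolling the recursion proves the claim. $\square$

## C Proofs of Convergence Results

### C.1 Proof of Theorem 1

We prove a statement that also covers warm starts. Suppose the initial point satisfies $\|F(x)\|\le e^{2b+O(\Lambda)}$ for some $b\ge0$. Then two runs of NEG find an $\varepsilon$-equilibrium with

$$O\big(\Lambda^2(\beta(1+b)+1/\varepsilon)\big)\tag{7}$$

evaluations.

Take each $C_i$ to be the unit ball, and set the extra coordinates to zero at the start of each run. Then $\mathcal G\le2\sum_i\|H_i\|$.

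For the first run, use Lemma 4 with $\sigma=1/\beta$ and $\zeta=1$. After $O(\beta\Lambda(b+\Lambda))$ iterations, $\mathcal G\le1$. By (6), we then have $\sum_i\|F_i\|\le31\beta nG_*$.

For the second run, use $\sigma=\zeta=\varepsilon/2$. Its initial gap is $e^{O(\Lambda)}$, so $O((\beta+1/\varepsilon)\Lambda^2)$ iterations give $\mathcal G\le\varepsilon/2$. Each player's contribution to $\mathcal G$ is nonnegative, and each extra coordinate has absolute value at most one. Hence

$$\mathtt{Gap}_i(x)=\langle F_i(x),x_i\rangle+\|F_i(x)\|\le\mathcal G+\sigma\le\varepsilon.$$

This proves (7). By (4), the origin qualifies with $b=\beta$. $\square$

### C.2 Proof of Theorem 2

Theorem 1 covers $n\ge\beta^2$. Otherwise set

$$b=\begin{cases}(n\beta^2)^{1/5},&n\le\sqrt\beta,\\(n\beta)^{1/3},&n>\sqrt\beta.\end{cases}$$

In both cases $1\le b\le\beta$. In the first case, also $b\ge n$.

**Barrier geometry.** Define the barrier and its Bregman divergence by

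$$\Psi(x)=-\sum_i\log(1-\|x_i\|^2),\qquad V(y,c)=\Psi(y)-\Psi(c)-\langle\nabla\Psi(c),y-c\rangle.$$

For an interior point $c$, put $s_i=1-\|c_i\|^2$ and $\|v\|_c^2=\langle\nabla^2\Psi(c)v,v\rangle$. Denote the dual norm by $\|\cdot\|_*$. Direct computation gives

$$2s_i^{-1}I\preceq\nabla_{ii}^2\Psi(c)\preceq4s_i^{-2}I.\tag{8}$$

Also, the contribution of player $i$ to $V$ satisfies

$$V_i(y,c)\ge\log s_i+2\langle c_i,c_i-y_i\rangle/s_i.\tag{9}$$

The barrier is self-concordant. By [15, Theorem 2.1.1], every $y$ with $\|y-c\|_c\le1/4$ is interior to $X$ and satisfies

$$\tfrac12\nabla^2\Psi(c)\preceq\nabla^2\Psi(y)\preceq2\nabla^2\Psi(c).\tag{10}$$

For $\rho\le1/10$, let $C(c,\rho)=\{y:V(y,c)\le\rho^2\}$. By (10) and convexity, its points satisfy $\|y-c\|_c\le2\rho$.

Let $c'$ minimize $\langle g,\cdot\rangle$ on this set, where $g\ne0$. Then $V(c',c)=\rho^2$, and $\nabla\Psi(c)-\nabla\Psi(c')=\lambda g$ with $0<\lambda\le4\rho/\|g\|_*$. The three-point identity reads

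$$V(y,c')=V(y,c)-\rho^2+\lambda\langle g,y-c'\rangle\tag{11}$$

for every interior point $y$. For $y\in C(c,\rho)$, this gives

$$\lambda\langle g,y-c'\rangle\ge V(y,c')\ge\tfrac14\|y-c'\|_c^2.$$

Thus $C(c,\rho)$ is $8\rho$-curved in the norm $\|\cdot\|_c$.

**Stage 1.** Let $t=b/\beta$ and $\rho=t/10$, and start from $c=0$. While $\|F(c)\|>4nG_*e^{2b}/t$, replace $c$ by the minimizer $c'$ for $g=F(c)$.

Put $y=(1-t)x^*$. Lemma 3 and $\|c'-c\|\le2\rho$ give

$$\langle F(c),c'-y\rangle\ge(t/2-2\rho)\|F(c)\|\ge0.$$

By (11), each step decreases $V(y,c)$ by at least $\rho^2$. Initially $V(y,0)\le n\log\beta$. The stage therefore costs $O(\Lambda n\beta^2/b^2)=O(\Lambda\Gamma)$ evaluations, and it ends with $\|F(c)\|\le e^{2b+O(\Lambda)}$.

If $n>\sqrt\beta$, then $\beta b=\Gamma$, and (7) finishes the proof. Assume from now on that $n\le\sqrt\beta$.

**Changing the comparison point.** Let $\bar x=(1-1/\beta)x^*$. At the end of Stage 1,

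$$V_i(\bar x,c)-V_i(y,c)\le\log\beta-2(t-1/\beta)\langle c_i,x_i^*\rangle/s_i.$$

The last term is positive only if $\langle c_i,x_i^*\rangle<0$. In that case (9) gives $V_i(y,c)\ge\log s_i+2/s_i-2\ge1/s_i-1$, so the term is at most $2V_i(y,c)+2$. Summing over players,

$$V(\bar x,c)\le\overline V:=n(2+4\log\beta).\tag{12}$$

Every center satisfying (12) has

$$s_i\ge\underline s:=\frac1{4\beta(\overline V+\log(4\beta))}.$$

Indeed, this is clear if $s_i>1/(2\beta)$. Otherwise (9) gives

$$\overline V\ge\log s_i+\frac1{2\beta s_i}\ge\frac1{4\beta s_i}-\log(4\beta).$$

Fix such a center. By (8), at every point of $X$ we have $1+\beta\|F_i\|\le(1+2\beta\|F\|_*)/s_i$. Lemma 1 with $\omega_i=1/s_i$, followed by (8), shows that almost everywhere

$$\|Jv\|_*\le O(\Lambda)(1+\beta\|F\|_*)\|v\|_c.$$

In coordinates orthonormal for $\|\cdot\|_c$, we may therefore treat $F$ as a *one-block* $(\ell/\beta,\ell)$-Lipschitz operator, with $\ell=O(\beta\Lambda)$.

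**Stage 2.** Set $\rho=\frac1{10}\sqrt{n/b}$ and start from $x=c$. Let $\mathcal G$ be the gap of $F$ on the current set $C(c,\rho)$. Repeat the following:

1. If $\|F(x)\|\le15\beta nG_*/\underline s$, stop.
2. Otherwise, if $\mathcal G(x)\le\rho\|F(x)\|_*/8$, replace $c$ by the minimizer $c'$ for $g=F(x)$, and keep $x$.
3. Otherwise, take one step of (3) with $H=F$ on $C(c,\rho)$, treated as one block.

As long as the stage has not stopped, (8) gives $\|F(x)\|_*\ge1$, and Lemma 3 gives $\langle F(x),x-\bar x\rangle\ge0$.

In case 2, we have $\lambda\langle F(x),x-c'\rangle=\lambda\mathcal G(x)\le\rho^2/2$. Applying (11) at $x$ shows that $x\in C(c',\rho)$. Applying it at $\bar x$ gives

$$V(\bar x,c')\le V(\bar x,c)-\rho^2/2.$$

So (12) persists, and the center changes at most $2\overline V/\rho^2=O(b\Lambda)$ times.

In case 3, apply Lemma 2 with $\varrho=8\rho$ and $\sigma=1/\beta$. Its error term is at most $64\delta\mathcal G(x)$. A choice with $\log(1/\delta)=O(\Lambda)$ and $\gamma^{-1}=O(\beta\rho\Lambda^2)$ therefore gives

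$$\mathcal G(x^+)\le(1-\gamma/2)\mathcal G(x).$$

To count these steps, consider a period with a fixed center that begins with $\|F\|_*=A$. Its initial gap is at most $4\rho A$. Before each step, $\|F\|_*<8\mathcal G/\rho$, and a step at most doubles $\|F\|_*$. After $k$ steps of the period, it follows that

$$\|F\|_*\le128e^{-\gamma k/2}A.$$

By (10), changing the center multiplies the dual norm by less than two. After $K$ steps and $p$ changes of center, a stage that has not stopped therefore satisfies

$$1\le\|F\|_*\le256^{p+1}e^{-\gamma K/2}e^{2b+O(\Lambda)}.$$

Hence $K=O(b\Lambda/\gamma)=O(\Lambda^3\beta\sqrt{nb})=O(\Lambda^3\Gamma)$.

The stage ends with $\|F(x)\|\le e^{O(\Lambda)}$. Applying (7) with $b=0$ completes the proof. $\square$

### C.3 Proof of Corollary 1

On $\mathbb R^{d_i+1}$, define

$$q_i(y)=\operatorname{dist}(y,U_i\times\{0\})+\eta\|y\|^2,\qquad C_i=\{y:q_i(y)\le\eta\}.$$

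The set $C_i$ contains $U_i\times\{0\}$, lies within distance $\eta$ of it, and is contained in the unit ball.

Let $z$ minimize $\langle g,\cdot\rangle$ on $C_i$, with $g\ne0$. Since $q_i(0)<\eta$, we have $q_i(z)=\eta$ and $-g=\lambda\xi$ for some $\lambda>0$ and $\xi\in\partial q_i(z)$. Here $\|\xi\|\le3$, so $\lambda\ge\|g\|/3$. Strong convexity of $q_i$ gives $\langle g,y-z\rangle\ge\lambda\eta\|y-z\|^2$ for $y\in C_i$. Thus $C_i$ is $3/(2\eta)$-curved.

Apply Lemma 4 from the origin with $\sigma=1/\beta$ and $\zeta=\eta/\beta$. After $O(\Lambda^2\beta^2/\eta)$ evaluations, we have a point $\tilde x$ with $\mathcal G(\tilde x)\le\eta/\beta$.

Project each block of $\tilde x$ onto $U_i\times\{0\}$ to obtain $x$. Each block moves by at most $\eta\le1/\beta$, so (4) and Assumption 2 give

$$\|H_i(x)-H_i(\tilde x)\|=O(\eta)(1+\beta\|F_i(x)\|).$$

The gap of player $i$ at $x$ is at most

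$$\eta/\beta+\eta\|H_i(\tilde x)\|+2\|H_i(x)-H_i(\tilde x)\|=O(\eta)(1+\beta\|F_i(x)\|).$$

The bound on the average norm follows from (6) and (4). $\square$

## D Proof of Theorem 3

If $F(x^*)=0$ and $\|x^*\|_{\max}\le1/2$, monotonicity gives $\langle F(x),x\rangle\ge\langle F(x),x^*\rangle$. Consequently,

$$\sum_i\mathtt{Gap}_i(x)\ge\tfrac12\sum_i\|F_i(x)\|.\tag{13}$$

It therefore suffices to construct operators that remain large until many queries have been made.

### D.1 Hidden Directions

Suppose the players' variables include blocks $y_1,\dots,y_T\in\mathbb R^M$, each owned by one player. Draw independent uniform vectors $\xi_k\in\{\pm M^{-1/2}\}^M$, and write $u_k=\langle\xi_k,y_k\rangle$.

**Lemma 5.** Fix $\theta>0$ and an integer $Q\ge1$. Suppose that for each $j$, on the region where $|u_k|\le\theta$ for all $k\ge j$, the operator $F$ agrees with an operator $F^{(j)}$ determined by $\xi_1,\dots,\xi_{j+Q-1}$. If $KQ<T$ and $M$ is large enough, the output of any algorithm making at most $K$ queries satisfies $|u_T|\le\theta$ with probability at least $3/4$.

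*Proof.* Answer query $t$ using $F^{(1+(t-1)Q)}$, and regard the output as point $K+1$. Point $t$ is then independent of $\xi_k$ for $k>(t-1)Q$. For each such pair $(t,k)$, Hoeffding's inequality gives

$$\Pr(|u_k|>\theta)\le2e^{-M\theta^2/2}.$$

Take a union bound over at most $T^2$ pairs. If none of these events occurs, the simulated run coincides with the true run. $\square$

### D.2 The Term $1/\varepsilon$

Give all blocks to one player, and let the other players have zero operator. Set $u_0=1/(2\sqrt T)$, $\theta=u_0/(4T)$, and

$$F_{y_k}=\tfrac12\big(y_k-(u_{k-1}-\theta)_+\xi_k\big).$$

This operator is half the difference of the identity and a nonexpansive map, so it is monotone and $1$-Lipschitz. It vanishes at $y_k=(u_0-k\theta)\xi_k$, a point of norm at most $1/2$. Lemma 5 applies with $Q=1$.

If $|u_T|\le\theta$, telescoping gives $\sum_k\langle F_{y_k},\xi_k\rangle\le-u_0/4$. Hence $\|F\|\ge1/(8T)$, and by (13) the player's gap is at least $1/(16T)$. Taking $T=\lfloor1/(32\varepsilon)\rfloor$ proves the bound $\Omega(1/\varepsilon)$.

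This also proves the theorem for bounded $\beta$. Below, $\beta$ exceeds a sufficiently large absolute constant.

### D.3 The Term $\Gamma(n,\beta)$

**Parameters.** Let $c_0$ be a small absolute constant. Giving surplus players the zero operator, we may assume $n\le c_0\beta^2$. This changes $\Gamma$ by at most a constant factor. Set

$$m=\Big\lfloor\min\big\{(c_0\beta^3/n)^{2/5},(c_0\beta^2/n)^{2/3}\big\}\Big\rfloor,\qquad T=nm,\qquad r=\frac1{16\sqrt m},\qquad b=\frac{\beta r}{40}.$$

Then $m\ge1$, $T=\Omega(\Gamma)$, $T\le\beta^2$, and $b\ge\beta^{2/5}/640\ge4$. Since $nm^{5/2}\le c_0\beta^3$ and $nm^{3/2}\le c_0\beta^2$, a small enough $c_0$ ensures

$$\frac{8T}{b^2}+\frac{18n}{br}\le b.\tag{14}$$

Define decreasing weights by

$$w_1=\frac{re^{2b}}{26},\qquad w_k=\Big(1+\frac8{b^2}+\frac{18}{br}\mathbf 1_{\{m\text{ divides }k\}}\Big)w_{k+1}.$$

By (14), $w_T\ge re^b/26$.

**The operator.** We first use scalar coordinates. Player $i$ owns a coordinate $a_i$ and the coordinates $u_k$ for $k\in I_i=\{(i-1)m+1,\dots,im\}$. Put

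$$z_k=4-k/T-u_k/r,\qquad p_0=e^{-b}.$$

For $k=1,\dots,T$, let $q_k=\min\{p_{k-1},1\}$. Let $\phi_k$ be the least $\phi\ge0$ satisfying

$$p_{k-1}+\phi+\frac1b\log(b\phi+q_k^4)\ge z_k,\tag{15}$$

and set $p_k=p_{k-1}+\phi_k$. Finally, with $j=\min I_i$, define

$$F_{u_k}=-w_k\phi_k,\qquad F_{a_i}=\frac{w_j}{b}(q_j-p_0)^2(2+a_i).$$

The component $F_{a_i}$ keeps the norm of $F_i$ large while that player waits for the chain to reach it.

At $a=0$ and $u_k=8r$, every $\phi_k$ is zero. This is a zero of $F$, and each of its blocks has norm $1/2$.

**Derivative estimates.** The implicit function theorem shows inductively that all these functions are locally Lipschitz. Fix a segment in $X$, and use dots for derivatives along it at a point where they all exist. Put $N=\|\dot x\|_{\max}/r$, so that $\sum_{k\in I_i}\dot z_k^2\le N^2$ for each $i$.

Call $k$ *active* if $\phi_k>0$. At an inactive index, $\dot\phi_k=0$ and $\dot p_k=\dot p_{k-1}$. At an active index, define

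$$s_k=b\phi_k+q_k^4,\qquad\tau_k=\frac{4q_k^3}{b}\mathbf 1_{\{p_{k-1}<1\}}\in[0,1],\qquad e_k=\dot z_k-\dot p_k.$$

Differentiating the equality in (15) gives the equivalent relations

$$\dot\phi_k=s_ke_k-\tau_k\dot p_{k-1},\qquad(1+s_k)\dot p_k=s_k\dot z_k+(1-\tau_k)\dot p_{k-1}.\tag{16}$$

By induction,

$$|\dot p_k|\le N\min\{1,bp_k\}.\tag{17}$$

The bound $N$ follows directly from (16), and it implies the other bound when $p_{k-1}\ge1$. When $p_{k-1}<1$, (16) gives

$$|\dot p_k|\le N(b\phi_k+q_k^4+bp_{k-1}-4q_k^4)\le Nbp_k.$$

The second relation in (16) also yields

$$\dot p_k^2+s_ke_k^2=\frac{s_k\dot z_k^2+(1-\tau_k)^2\dot p_{k-1}^2}{1+s_k}\le\dot z_k^2+\dot p_{k-1}^2.$$

Telescoping over one player's indices, we obtain

$$\sum_{k\in I_i\text{ active}}q_k^4e_k^2\le2N^2.\tag{18}$$

**Monotonicity.** At an active index, $\tau_k^2/(4s_k)\le4/b^2$. Hence

$$\dot\phi_k\dot z_k=\dot\phi_k\dot p_k+\frac{\dot\phi_k^2+\tau_k\dot\phi_k\dot p_{k-1}}{s_k}\ge\frac{\dot p_k^2-\dot p_{k-1}^2}{2}-\frac4{b^2}\dot p_{k-1}^2.$$

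The resulting inequality also holds at inactive indices. Completing a square and using $|a_i|\le1$ gives

$$\dot F_{a_i}\dot a_i\ge-\frac{9w_j}{b}\dot p_{j-1}^2,\qquad j=\min I_i.$$

Insert these bounds into

$$\langle\dot F,\dot x\rangle=r\sum_kw_k\dot\phi_k\dot z_k+\sum_i\dot F_{a_i}\dot a_i.$$

By the definition of the weights, the coefficient of $\dot p_k^2$ vanishes for $1\le k<T$. Since $\dot p_0=0$, we get $\langle\dot F,\dot x\rangle\ge rw_T\dot p_T^2/2\ge0$. Integrating along the segment proves Assumption 1.

**The player-wise Lipschitz bound.** Fix $i$ and $j=\min I_i$. For $k\in I_i$, write $v_k=w_k\phi_k$ and $\mu_k=w_kq_k^2$. Note that $\|v\|\le\|F_i\|$.

We have $q_k^2\le q_j^2+2\sum_{l=j}^{k-1}\phi_l$. With $\lambda=(1+8/b^2)^{-1}$, this implies

$$\mu_k\le\lambda^{k-j}\mu_j+2\sum_{l=j}^{k-1}\lambda^{k-l}v_l.$$

Since $\sum_{t\ge0}\lambda^t\le b^2$, the Cauchy–Schwarz inequality and Young's convolution inequality give

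$$\max_k\mu_k\le\mu_j+2b\|v\|,\qquad\|\mu\|\le b(\mu_j+2b\|v\|).\tag{19}$$

By (16) and (17), each active index satisfies

$$w_k|\dot\phi_k|\le2Nbv_k+\mu_kq_k^2|e_k|+4N\mu_k/b.$$

Taking Euclidean norms and using (18) and (19),

$$\|(w_k\dot\phi_k)_{k\in I_i}\|\le N(13b\|v\|+6\mu_j).$$

For the remaining component, (17) gives $|\dot q_j|\le Nbq_j$, so $|\dot F_{a_i}|\le7N\mu_j$. Also, $\mu_j\le2b|F_{a_i}|+2w_1p_0^2$. Altogether,

$$\|\dot F_i\|\le N\big(39b\|F_i\|+26w_1p_0^2\big)\le(1+\beta\|F_i\|)\|\dot x\|_{\max}.$$

Integration proves Assumption 2.

**A query reveals few coordinates.** Let $\theta=r/(4T)$. Fix any $j\le T$, and suppose $|u_k|\le\theta$ for all $k\ge j$. On these indices, $z_k\in[2,4]$, and $z_k$ decreases by at least $1/(2T)$ at each step.

By (15), $z_j\le p_j+\phi_j\le2p_j$. Thus $p_j\ge1$, and $q_k=1$ for $k>j$. Such an index is active exactly when $z_k>p_{k-1}$. Once one of them is inactive, all later ones are inactive.

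At an active index $k>j$, we have $z_k-p_k=b^{-1}\log(1+b\phi_k)\le\phi_k$. Therefore

$$0<z_k-p_k\le\tfrac12(z_k-p_{k-1})\le\tfrac12\Big(z_{k-1}-p_{k-1}-\frac1{2T}\Big).$$

Since $z_j-p_j\le3$, all indices $k\ge j+Q$ are inactive, where $Q=\lceil\log_2(12T)\rceil$. In this region, $F$ can thus be computed from $a$ and $u_1,\dots,u_{j+Q-1}$, and its later $u$-components vanish.

**Completing the proof.** Replace each coordinate $u_k$ by a block $y_k\in\mathbb R^M$, with $u_k=\langle\xi_k,y_k\rangle$ and $F_{y_k}=F_{u_k}\xi_k$. This preserves both assumptions and the existence of a zero with $\|x^*\|_{\max}=1/2$.

By Lemma 5, an algorithm making fewer than $T/Q$ queries outputs a point with $|u_T|\le\theta$ with probability at least $3/4$. At such a point $p_T\ge1$, so some $\phi_k\ge1/(2T)$. By (13),

$$\max_i\mathtt{Gap}_i\ge\frac{w_T}{4nT}\ge\frac{re^b}{104\,nT}>1\ge\varepsilon.$$

The strict inequality holds for large $\beta$, because $b\ge\beta^{2/5}/640$ while $nT/r$ is polynomial in $\beta$.

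Averaging over the hidden directions gives a fixed operator on which the algorithm fails with probability at least $3/4$. Hence $\Omega(\Gamma/\log(2\beta))$ queries are necessary. Together with Section D.2, this proves Theorem 3. $\square$
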